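# THE COST OF SPLITTING A STRONGLY POISED SAMPLE SET INTO INTERPOLATION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billups, Larson, and Graf certify that a sample set is strongly poised for quadratic regression by finding disjoint, well-poised interpolation sets inside it. We study how far this implication can be reversed. Let a set of $p_1$ points in the unit ball of $\mathbb R^n$ be strongly $\Lambda$-poised, and let $q_1=(n+1)(n+2)/2$. The set contains $l$ disjoint poised subsets whenever $l\le N:=p_1/(q_1\Lambda)^2$. For every fixed $l\ge2$, all large $n$, and $n^{-1/3}\le\eta\le\eta_0(l)$, we construct a set with $\Lambda\le1$ and $l=(1-\eta)N$ that does not contain $l$ disjoint $n^{c/\eta}$-poised subsets. Conversely, if $l\le(1-\eta)N$ with $0<\eta\le 1/2$, the poisedness constant $\Lambda n^{C\log(1/\eta)/\eta}$ is always attainable. Here $c,C>0$ depend only on $l$, so the exponent is determined up to a factor $\log(1/\eta)$. Both bounds follow from corresponding theorems on partitions of Parseval frames.

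**Key words.** Derivative-Free Optimization, Strong Poisedness, Frame Partitions, Lower Bounds.

**AMS subject classifications.** 90C56, 65D05, 42C15, 60B20

## 1. Introduction.

Trust region methods based on regression must decide whether the points already evaluated are well distributed, and which of them to keep. Billups, Larson, and Graf [3], building on Conn, Scheinberg, and Vicente [8], reduce this decision to interpolation. They prove that a set of $p_1$ points containing $\lfloor p_1/q_1\rfloor$ disjoint $\Lambda$-poised interpolation sets is strongly $\sqrt2\Lambda$-poised [3, Proposition 5.1]. Their model improvement algorithm extracts such subsets one after another, and discards all but at most $q_1$ of the remaining points.

We ask for the converse: how many disjoint interpolation sets does strong $\Lambda$-poisedness provide, and how well poised are they? The number is governed by

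$$N=\frac{p_1}{(q_1\Lambda)^2}.$$

After a change of polynomial basis, the sample points become a Parseval frame with squared norms at most $1/N$. Such a frame can be partitioned into $l$ spanning sets when $l\le N$, by results of Rado–Horn type due to Bodmann, Casazza, Paulsen, and Speegle [4]. These results give no bound on conditioning.

Conditioning has been studied in connection with Weaver's form of the Kadison–Singer problem [13]. The theorem of Marcus, Spielman, and Srivastava [11] gives bounds independent of the dimension when $N/l$ exceeds an absolute constant; see also [9]. For $l=2$, Bownik, Casazza, Marcus, and Speegle [5] showed that $N>4$ suffices. At $N=l$ there is no bound independent of the dimension [6]. Casazza, Fickus, Mixon, and Tremain [7] gave explicit examples with $N=l$ in dimension $d$ in which some part always has lower bound $\mathcal O(1/d)$.

Our main result is a much stronger obstruction, valid for every $l\ge2$ and in a range with $N>l$. Write $l=(1-\eta)N$. For small $\eta$ and large $d$, we construct frames in which some part always has lower bound at most $d^{-c/\eta}$ (Theorem 4.3). We also show that every $\eta>0$ admits a polynomial bound, whose exponent matches the example up to a logarithm (Theorem 5.3). Theorems 6.2 and 6.3 transfer these bounds to quadratic models on the unit ball. For fixed $l$ and $\eta$, our sample sets have $\mathcal O(q_1)$ points, and their $\Lambda$ is within a constant factor of the smallest possible value.

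Definitions are collected in §2. We construct the frames in §3, analyze their partitions in §4, and prove the opposite bound in §5. We return to sample sets in §6 and list the remaining gaps in §7.

**Notation.** We write $B$ for the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and $e^i$ for the coordinate vectors. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms. The semidefinite order is $\preceq$, and $\operatorname{adj}$ is the adjugate. A Gaussian matrix has independent standard normal entries. Unless stated otherwise, $c$, $C$, and the constants in $\mathcal O(\cdot)$ are positive and depend only on $l$.

## 2. Background.

A set of $q_1$ points is *$\Lambda$-poised* if its quadratic Lagrange polynomials exist and are bounded by $\Lambda$ in absolute value on $B$.

Let $Y\subset B$ have $p_1$ points. Let $\phi(x)$ be the vector of monomials of degree at most two, and suppose the matrix $\Phi$ with rows $\phi(y)^T$, $y\in Y$, has full column rank. The regression Lagrange polynomials are the entries of $\ell(x)=\Phi(\Phi^T\Phi)^{-1}\phi(x)$. The set is *strongly $\Lambda$-poised* [3, 8] if

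$$\max_{x\in B}\|\ell(x)\|^2\le\frac{(q_1\Lambda)^2}{p_1}=\frac1N. \tag{2.1}$$

By the Cauchy–Schwarz inequality,

$$\|\ell(x)\|^2=\max_{Q\ne0}\frac{Q(x)^2}{\sum_{y\in Y}Q(y)^2}, \tag{2.2}$$

where $Q$ ranges over polynomials of degree at most two.

The vector $\ell(x)$ is the minimum norm solution of $\Phi^T\ell=\phi(x)$, and the weighted Lagrange polynomials of [3] solve the same equation. Thus strong $\Lambda$-poisedness for any choice of weights implies (2.1).

A finite family $V=(v_i)$ in $\mathbb R^d$ is a *Parseval frame* if $\sum_iv_iv_i^T=I$. We define

$$\alpha_l(V)=\max_{S_1,\dots,S_l}\ \min_j\ \lambda_{\min}\Big(\sum_{i\in S_j}v_iv_i^T\Big),$$

where the maximum is over partitions of the index set. We also call a partition a *coloring*.

Put $v(x)=(\Phi^T\Phi)^{-1/2}\phi(x)$. Then $\|v(x)\|=\|\ell(x)\|$, and $(v(y))_{y\in Y}$ is a Parseval frame in $\mathbb R^{q_1}$. Taking traces shows that (2.1) forces $\Lambda\ge q_1^{-1/2}$.

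## 3. Frame Construction.

Fix $l\ge2$. Our frame is a chain of levels joined by random vectors. A vector orthogonal to one color can be continued from level to level, and we want its components to decay. The random vectors alone do not force decay. We therefore insert small blocks that favor decay under every coloring.

### 3.1. A biased block.

LEMMA 3.1. *There are vectors $w_1,\dots,w_{3l-1}\in\mathbb R^3$ of squared norm $1/l$ and a positive definite matrix $F'$ with the following properties.*

1. *The matrix $F=I-\sum_iw_iw_i^T$ is positive definite, and $\operatorname{tr}F'=\operatorname{tr}F=1/l$.*
2. *Any two of the $w_i$ are orthogonal to a unit vector $\nu$ with $\nu^TF'\nu>\nu^TF\nu$.*

*Proof.* Let $\epsilon>0$ be small. Choose unit vectors $z_1,z_2$ orthogonal to $e^3$ with $z_1^Tz_2=-\epsilon^2/l$, and put

$$a_i=\cos(\epsilon/l)z_i+\sin(\epsilon/l)e^3,\qquad b_i=\cos(\epsilon)z_i-\sin(\epsilon)e^3 .$$

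Take $l-1$ copies of each of $a_1,a_2,e^3$ and one copy of each of $b_1,b_2$, and divide them all by $\sqrt l$. In the orthonormal basis with directions $z_1-z_2$, $z_1+z_2$, $e^3$,

$$lF=\begin{bmatrix}\frac{l-1}{l^2}\epsilon^2+\mathcal O(\epsilon^4)&0&0\\[2pt]0&\big(2+\frac{l-1}{l^2}\big)\epsilon^2+\mathcal O(\epsilon^4)&\frac{\sqrt2}{l}\epsilon+\mathcal O(\epsilon^3)\\[2pt]0&\frac{\sqrt2}{l}\epsilon+\mathcal O(\epsilon^3)&1+\mathcal O(\epsilon^2)\end{bmatrix}.$$

Also $a_1^Ta_2=(l^{-2}-l^{-1})\epsilon^2+\mathcal O(\epsilon^4)$. Fix $\epsilon$ so that $F\succ0$ and $a_1^Ta_2<0$. The trace of $F$ is $3-(3l-1)/l=1/l$.

Every pair has a common unit normal $\nu$ with $(a_1^T\nu)(a_2^T\nu)\ge0$. There are three cases.

- If the pair contains $a_1$ or $a_2$, any common normal works.
- If the pair is drawn from $\{e^3,b_i\}$, take a normal to both of these vectors. Their span contains $a_i$.
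- For the pair $\{b_1,b_2\}$, a common normal satisfies $z_1^T\nu=z_2^T\nu$, and hence $a_1^T\nu=a_2^T\nu$.

The matrix $\Pi=\frac12(a_1a_2^T+a_2a_1^T)-\frac13(a_1^Ta_2)I$ has trace zero, and $\nu^T\Pi\nu>0$ for all these normals. Let $F'$ be $F$ plus a small positive multiple of $\Pi$. ∎

### 3.2. Choice of constants.

Fix one normal for each pair. There are $g>1$ and $\eta_1>0$ such that all the chosen normals satisfy

$$\nu^TF'\nu\ge g(\nu^TF\nu+\eta_1). \tag{3.1}$$

Choose $0<t\le1/(4l)$ with $g(1-t)>1$. Then choose $\tau>0$ with $\tau F'\preceq tF$; taking traces gives $\tau\le t$. Put

$$\omega=\frac t{1-t},\qquad a(x)=\frac{1-tx}{1-t}.$$

LEMMA 3.2. *For every sufficiently small $\mu>0$ there is $\gamma>0$ with the following property. If $x_j>0$ and $\sigma_j\ge0$ satisfy*

$$\sum_{j=1}^lx_j\le l+\mu+\mu^2,\qquad\sum_{j=1}^l\sigma_j\ge g\mu-\mu^2,$$

*then $\prod_jx_j/(a(x_j)+\sigma_j)\le e^{-2l\gamma}$.*

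*Proof.* We may assume $\mu+\mu^2\le1$ and, after decreasing the $\sigma_j$, that $\sum_j\sigma_j=g\mu-\mu^2$. For $0<x\le l+1$ we have $tx\le3/8$. On this interval $\psi(x)=\log(x/a(x))$ satisfies

$$\psi(1)=0,\qquad\psi'(1)=\frac1{1-t},\qquad\psi''(x)=-\frac1{x^2}+\frac{t^2}{(1-tx)^2}\le-c.$$

Moreover, $\log(1+\sigma/a(x))\ge\sigma-C\sigma|x-1|-C\sigma^2$. Absorbing the mixed term into the negative multiple of $(x-1)^2$ gives

$$\log\frac{x}{a(x)+\sigma}\le\frac{x-1}{1-t}-\sigma+C\sigma^2 .$$

The sum over $j$ is at most $\big((1-t)^{-1}-g\big)\mu+\mathcal O(\mu^2)$, which is negative for small $\mu$. ∎

Fix such $\mu$ and $\gamma$ with $\mu+\mu^2\le1$ and $\mu t/\tau\le1/3$. Set

$$A=\frac{56\,l}{t\mu^2},\qquad\eta_*=\min\Big\{\eta_1,\ \frac16,\ \frac1{2A},\ \frac{\gamma}{24A}\Big\}.$$

All these constants depend only on $l$.

### 3.3. The random frame.

Let $d$ be large and $d^{-1/3}\le\eta\le\eta_*$. Define

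$$H=\Big\lfloor\frac{\log d}{6A\eta}\Big\rfloor,\quad D_h=\big\lceil d^{1/3}e^{A\eta h}\big\rceil,\quad K_h=\Big\lfloor\frac{\mu t}{\tau}D_h\Big\rfloor,\quad k=\Big\lfloor\frac{D_0}{A}\Big\rfloor .$$

For $0\le h\le H$ we have

$$1/\eta\le D_h\le2\sqrt d,\qquad D_{h+1}\le2D_h,\qquad\sum_{i<h}D_i\le\frac{2D_h}{A\eta}. \tag{3.2}$$

The ambient space is the orthogonal sum of *levels* $1,\dots,H$ and *private spaces* $0,\dots,H$. Private space $h$ has dimension $6D_h$. Level $h$ consists of $D_h$ *open coordinates* and $K_h$ copies of $\mathbb R^3$, called *blocks*.

In each block we include the vectors $\sqrt{1-\eta}\,w_i$ in the frame. Their outer products sum to $I-F_\eta$, where $F\preceq F_\eta\preceq F+\eta I$.

We represent the rest of the identity by auxiliary vectors, called *generators*.

- An open coordinate $e$ has the *light* generator $\sqrt t\,e$ and the *heavy* generator $\sqrt{1-t}\,e$.
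- A block has three light generators, the columns of $(\tau F')^{1/2}$, and three heavy generators, the columns of $(F_\eta-\tau F')^{1/2}$.
- The generators of a private space are its coordinate vectors.

For $0\le h\le H$, let the columns of $R_h$ be the generators of private space $h$, the heavy generators of level $h$, and the light generators of level $h+1$. Levels $0$ and $H+1$ are empty. The matrix $R_h$ has at most $12D_h$ columns and satisfies $\|R_h\|\le1$. Put

$$m_h=\big\lceil(1+2\eta)\,l\,\|R_h\|_F^2\big\rceil\ge12D_h .$$

Choose independent, uniformly distributed matrices $O_h$ with orthonormal columns, having $m_h$ rows and as many columns as $R_h$. Add the $m_h$ columns of $R_hO_h^T$ to the frame, and call them *batch $h$*.

The outer products in batch $h$ sum to $R_hR_h^T$, so the resulting family $V$ is a Parseval frame. Its dimension and cardinality are $\mathcal O(H\sqrt d)$. Both are at most $d$ when $d$ is large.

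LEMMA 3.3. *With probability at least $\exp(-CH\sqrt d\log d)$, all vectors of $V$ have squared norm at most $(1-\eta)/l$.*

*Proof.* Only the batches need attention. Consider a batch of size $m$. Its mean squared norm is at most $1/((1+2\eta)l)\le(1-\eta)/l-\zeta$, where $\zeta=\eta/(2l)$.

Any $m$ columns can be given equal norms by $m-1$ plane rotations [2]. Indeed, rotate a column whose squared norm is above the mean with one below it until the first equals the mean, and repeat.

Now apply $m-1$ rotations with independent, uniformly random planes and angles. This does not change the distribution of the batch. Conditionally on the original batch, with probability at least $(\zeta/(7m^3))^m$, the planes agree with an equalizing sequence and each angle is correct to within $\zeta/(2m)$. In that event every squared norm is within $\zeta$ of the mean. Multiplying over the independent batches proves the lemma. ∎

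## 4. Analysis of the partitions.

Fix a coloring of the indices of $V$, before the matrices $O_h$ are drawn. We show that it is badly conditioned with such high probability that all colorings can be handled at once.

### 4.1. Counting equations.

In each block some color has at most two of the $3l-1$ vectors. Assign the block to one such color, together with a normal from (3.1) orthogonal to its vectors of that color.

Let $K_{h,j}$ be the number of blocks of level $h$ assigned to color $j$. Let $X_{h,j}$ be the span of their normals and of the open coordinates of level $h$, and put $X_{0,j}=\{0\}$. These spaces are orthogonal to all block vectors of color $j$.

Let $m_{h,j}$ be the number of vectors of color $j$ in batch $h$. Define $u_{0,j}=k$ and

$$u_{h+1,j}=u_{h,j}+m_{h,j}-6D_h-\dim X_{h,j},\qquad0\le h<H. \tag{4.1}$$

Suppose $u_{h,j}<k$ for some $h$ and $j$. Then the vectors of color $j$ in batches $0,\dots,h-1$ are fewer than the total dimension of the private spaces and the spaces $X_{i,j}$ with $i<h$. Some nonzero vector in the sum of these spaces is orthogonal to all of them. It is also orthogonal to every later batch, so color $j$ does not span.

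We may therefore assume that $u_{h,j}\ge k$ throughout. Put

$$\bar u_{h,j}=u_{h,j}+3k,\qquad b_{h,j}=\omega(D_h-\bar u_{h,j})+g\tau K_{h,j}.$$

LEMMA 4.1. *Under this assumption, $\bar u_{h,j}\le D_h/2$ for $1\le h\le H$ and all $j$. Moreover, some color $j$ satisfies*

$$\prod_{h=1}^{H-1}\frac{\bar u_{h,j}}{b_{h,j}}\le e^{-2\gamma(H-1)}. \tag{4.2}$$

*Proof.* Batches $0,\dots,h-1$ use their private generators, all generators of levels $1,\dots,h-1$, and the light generators of level $h$. Hence

$$l\sum_{i<h}\|R_i\|_F^2=6l\sum_{i<h}D_i+\sum_{1\le i<h}\big(lD_i+lK_i\operatorname{tr}F_\eta\big)+ltD_h+\tau K_h .$$

We have $l\operatorname{tr}F_\eta\le1+3l\eta$ and $m_i\le l\|R_i\|_F^2+24l\eta D_i+1$. Also $\sum_j\dim X_{i,j}=lD_i+K_i$ for $i\ge1$. Summing (4.1) and using (3.2), we obtain

$$\sum_j\bar u_{h,j}\le4lk+ltD_h+\tau K_h+26l\eta\sum_{i<h}D_i\le tD_h(l+\mu+\mu^2).$$

This proves the first assertion.

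Set $x_j=\bar u_{h,j}/(tD_h)$ and $\sigma_j=g\tau K_{h,j}/(tD_h)$. For large $d$ we have $\sum_j\sigma_j\ge g\mu-\mu^2$. Since $b_{h,j}=tD_h(a(x_j)+\sigma_j)$, Lemma 3.2 gives $\prod_j\bar u_{h,j}/b_{h,j}\le e^{-2l\gamma}$. Multiply over $h$ and choose the color with the smallest product. ∎

### 4.2. A decaying solution.

Fix the color in (4.2) and drop the subscript $j$. We follow the volume of a $k$-dimensional space of solutions, as in Newman's computation of Lyapunov exponents for Gaussian matrices [12].

LEMMA 4.2. *With probability at least $1-e^{-\gamma(H-1)k^2}$, the vectors $v$ of this color satisfy*

$$\lambda_{\min}\Big(\sum vv^T\Big)\le\frac d\tau\,e^{-\gamma(H-1)}.$$

*Proof.* For $x$ in a level, let $Lx$ and $Jx$ list its inner products with the light and heavy generators of that level. Both maps are injective, and both send the defining basis of $X_h$ to an orthogonal family.

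Let $\Theta_h$ be the diagonal matrix of the ratios $\|Lx\|/\|Jx\|$ over this basis. For an open coordinate the squared ratio is $\omega$. For a normal it is

$$\frac{\tau\nu^TF'\nu}{\nu^T(F_\eta-\tau F')\nu}\in[g\tau,\omega],$$

by (3.1) and the choice of $\tau$. Therefore

$$\tau I\preceq\Theta_h^2\preceq\omega I,\qquad\operatorname{tr}\Theta_h^2\ge\omega D_h+g\tau K_{h,j}. \tag{4.3}$$

*Step 1: solving the equations.* Choose any subspace $U_H\subset X_H$ of dimension $u_H$. We process the batches in the order $H-1,\dots,0$.

Suppose $U_{h+1}\subset X_{h+1}$ has dimension $u_{h+1}$ and is independent of $O_h$. Let $x_{h+1}$ range over $U_{h+1}$, $x_h$ over $X_h$, and $z_h$ over private space $h$. Then $R_h^T(x_{h+1}+x_h+z_h)$ ranges over the orthogonal sum

$$LU_{h+1}\oplus JX_h\oplus\mathbb R^{6D_h}. \tag{4.4}$$

Orthogonality to our color in batch $h$ imposes $m_{h,j}$ equations, given by rows of $O_h$. By (4.1), the space (4.4) has dimension

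$$u_{h+1}+\dim X_h+6D_h=u_h+m_{h,j}.$$

The equations are almost surely independent on this space, and their distribution is invariant under its rotations. Their solutions thus form a uniformly distributed subspace of dimension $u_h$.

We may represent this subspace as the range of a Gaussian matrix with $u_h$ columns, independent of all earlier choices. Let $\Gamma_h$ and $Z_h$ be its components in the first two summands of (4.4). In $JX_h$ we use the normalized images of the defining basis.

For $h\ge1$, the matrix $Z_h$ is almost surely injective, because $u_h\le D_h$. Let $U_h$ be the $u_h$-dimensional space of the resulting components $x_h$. Gram–Schmidt orthogonalization of $\Theta_hZ_h$ gives an orthonormal basis of $LU_h$, which we use at the next step, and an invertible triangular factor $T_h$. In $LU_H$ we use any orthonormal basis.

Let $\xi_h$ be the coordinate vector of $Lx_h$. Every $\xi_1$ in the $k$-dimensional range of $\Gamma_0$ now extends to a solution of the equations of batches $0,\dots,H-1$, with

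$$\xi_{h+1}=\Gamma_hT_h^{-1}\xi_h,\qquad1\le h<H. \tag{4.5}$$

*Step 2: estimating volumes.* Let $\Omega_h$ be the squared factor by which (4.5) multiplies volume on the current $k$-dimensional subspace. A Gaussian matrix maps a fixed subspace to a uniformly distributed one, independently of the volume factor. Consequently the $\Omega_h$ are independent.

The contribution of $\Gamma_h$ to $\Omega_h$ is independent of that of $T_h^{-1}$. It is a product of $k$ independent chi-square variables, each with at most $u_{h+1}$ degrees of freedom. Each has $k$th moment at most $(u_{h+1}+2k)^k\le\bar u_{h+1}^k$.

For the contribution of $T_h^{-1}$, put $W=T_h^TT_h=Z_h^T\Theta_h^2Z_h$. The current subspace is uniform and independent of $T_h$, the matrices $T_hT_h^T$ and $W$ have the same eigenvalues, and the distribution of $W$ is orthogonally invariant. This contribution is therefore distributed as the trailing $k\times k$ principal minor of $W^{-1}$. That minor equals

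$$\prod_{i=u_h-k+1}^{u_h}r_i^{-1},$$

where $r_i$ is the squared distance of column $i$ of $\Theta_hZ_h$ from the span of the preceding columns.

Given those columns, $r_i$ is a weighted sum of independent squared standard normal variables. By (4.3), the weights lie in $[0,\omega]$ and sum to at least $s\omega$, where

$$s=\lfloor D_h-u_h+g\tau K_{h,j}/\omega\rfloor .$$

The weight vector therefore dominates a convex combination of vectors with $s$ entries equal to $\omega$ and the others zero. By convexity of $r\mapsto r^{-k}$, the conditional expectation of $r_i^{-k}$ is at most

$$\mathbb E(\omega\chi_s^2)^{-k}\le\big(\omega(s-2k)\big)^{-k}\le b_h^{-k}.$$

It follows that $\mathbb E\,\Omega_h^k\le(\bar u_{h+1}/b_h)^{k^2}$. Put $\Omega=\prod_h\Omega_h$. Since $\bar u_H/\bar u_1\le d$, inequality (4.2) gives

$$\mathbb E\,\Omega^k\le\big(d\,e^{-2\gamma(H-1)}\big)^{k^2}.$$

By Markov's inequality, $\Omega^{1/k}\le d\,e^{-\gamma(H-1)}$ with the stated probability.

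*Step 3: the test vector.* The smallest singular value is at most the geometric mean of the singular values. Hence some nonzero $\xi_1$ in the range of $\Gamma_0$ satisfies $\|\xi_H\|^2\le\Omega^{1/k}\|\xi_1\|^2$.

Let $x$ be the corresponding solution, with zero component in private space $H$. Then $\|x\|\ge\|\xi_1\|$, and $x$ is orthogonal to every vector of our color outside batch $H$. Thus

$$\sum(v^Tx)^2\le\|Jx_H\|^2\le\frac{\|\xi_H\|^2}{\tau}\le\frac{\Omega^{1/k}}{\tau}\|x\|^2 .\qquad∎$$

THEOREM 4.3. *For every $l\ge2$ there are $c,\eta_*>0$ such that the following holds for all sufficiently large $d$. If $d^{-1/3}\le\eta\le\eta_*$, there is a Parseval frame $V$ of at most $3ld$ vectors in $\mathbb R^d$, with squared norms at most $(1-\eta)/l$, such that*

$$\alpha_l(V)\le d^{-c/\eta}.$$

*Proof.* The random frame has at most $\exp(CH\sqrt d)$ colorings. By §4.1 and Lemma 4.2, the probability that $\alpha_l(V)>(d/\tau)e^{-\gamma(H-1)}$ is at most

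$$\exp\big(CH\sqrt d-\gamma(H-1)k^2\big)\le\exp(-cHd^{2/3}).$$

For large $d$ this is smaller than the probability in Lemma 3.3. Some outcome therefore satisfies the norm bound and

$$\alpha_l(V)\le\frac d\tau e^{-\gamma(H-1)}\le d^{\,2-\gamma/(6A\eta)}\le d^{-\gamma/(12A\eta)}.$$

To reach dimension exactly $d$, add new coordinates $e$, each with $2l$ copies of $e/\sqrt{2l}$. This does not increase $\alpha_l$. ∎

## 5. Existence of well-conditioned partitions.

We now show that Theorem 4.3 is nearly sharp. Let $v_1,\dots,v_m$ be a Parseval frame of nonzero vectors in $\mathbb R^d$ with $\|v_i\|^2\le(1-\eta)/l$, where $0\le\eta<1$.

We use the random partition of [11]. Put $D=ld$ and $A_i=I_l\otimes v_iv_i^T$. Then $\sum_iA_i=I$ and $a_i:=\operatorname{tr}A_i\le1-\eta$. Choose the colors $j_i$ independently and uniformly, and let $w_i=\sqrt l\,e^{j_i}\otimes v_i$. Thus $\mathbb E\,w_iw_i^T=A_i$ and $w_iw_i^T\preceq lA_i$. For $\pi\in(0,1]^m$ define

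$$M=\sum_i\pi_iw_iw_i^T,\qquad Z(\pi)=\mathbb E\det M .$$

Every outcome satisfies

$$\alpha_l(V)\ge\lambda_{\min}(M)/l. \tag{5.1}$$

We need the following facts; see [11, §§3–4]. The polynomial $\det(\sum_iz_iA_i)$ has nonnegative coefficients and is *real stable*: it does not vanish when all $z_i$ have positive imaginary part. Applying $1+\pi_i\partial_i$, or fixing a variable at a real value, preserves real stability or gives zero.

By the rank-one determinant formula, replacing $z_iA_i$ by $\pi_iw_iw_i^T$ and taking the expectation amounts to applying $1+\pi_i\partial_i$ and setting $z_i=0$. Suppose some variables have been replaced in this way, and all but one of the others are fixed at nonnegative values. The remaining univariate polynomial $f$ is then zero, or has nonnegative coefficients and only real roots. In particular, if $f(0)>0$,

$$f(z)\le f(0)e^{zf'(0)/f(0)}\quad(z\ge0),\qquad f(0)f''(0)\le f'(0)^2. \tag{5.2}$$

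The next lemma is a version of Gurvits's capacity inequality [10]; see also [1]. We include its short proof.

LEMMA 5.1. *$Z(\pi)\ge e^{-D}\prod_i\pi_i^{a_i}$.*

*Proof.* At $z=(1,\dots,1)$, the polynomial $\det(\sum_iz_iA_i)$ has value $1$ and gradient $(a_i)$. By the arithmetic–geometric mean inequality, it is at least $\prod_iz_i^{a_i}$ for $z>0$.

We eliminate the variables one at a time. Since $\sum_ia_i=D$, it suffices to show that if $f(z)\ge\kappa z^a$ for all $z>0$, where $\kappa>0$ and $0<a\le1$, then $f(0)+\pi f'(0)\ge\kappa e^{-a}\pi^a$. By rescaling we may take $\pi=1$.

If $f(0)=0$, then $a=1$ and $f'(0)\ge\kappa$. Otherwise (5.2) forces $f'(0)>0$. Taking $z=af(0)/f'(0)$ gives

$$\kappa\le e^af(0)^{1-a}\big(f'(0)/a\big)^a\le e^a\big(f(0)+f'(0)\big).\qquad∎$$

Suppose now that $\eta>0$, and put $\theta=1-\eta/2$. By Lemma 5.1, the function $Z(\pi)/\prod_i\pi_i^\theta$ attains its minimum on $(0,1]^m$. Fix a minimizer and define

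$$\rho_i=\frac{\pi_i\,\partial_iZ}{Z},\qquad\rho(s)=\sum_{\pi_i\le s}\rho_i,\qquad G=\frac{\mathbb E\operatorname{adj}M}{Z}\succeq0 .$$

Homogeneity gives $\sum_i\rho_i=D$. Optimality gives $0\le\rho_i\le\theta$, with $\rho_i=\theta$ whenever $\pi_i<1$.

LEMMA 5.2. *The following estimates hold.*

1. *For every $i$, $\operatorname{tr}(A_iG)\le2\rho_i/(\eta\pi_i)$.*
2. *For $0<s<1$, at least $(1-\eta/4)\rho(s)$ eigenvalues of $G$ exceed $\eta/(4ls)$.*

*Proof.* For the first estimate, let $f(z)=\mathbb E\det(M-\pi_iw_iw_i^T+zA_i)$. Then

$$Z=f(0)+\pi_if'(0),\qquad Z\rho_i=\pi_if'(0),\qquad Z\operatorname{tr}(A_iG)=f'(0)+\pi_if''(0).$$

Since $\rho_i<1$, we have $f(0)>0$. By (5.2),

$$\operatorname{tr}(A_iG)\le\frac{f'(0)}{f(0)}=\frac{\rho_i}{\pi_i(1-\rho_i)}\le\frac{2\rho_i}{\eta\pi_i}.$$

For the second, let $P$ be the spectral projection of $G$ for the eigenvalues at most $\eta/(4ls)$, and let $r$ be the rank of $I-P$. Let $W$ have the columns $\sqrt{\pi_i}\,w_i$ with $\pi_i\le s$. Then

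$$Z\rho(s)=\mathbb E\operatorname{tr}\big(W^T\operatorname{adj}(M)W\big).$$

Singular outcomes contribute zero, because the range of $\operatorname{adj}M$ then lies in $\ker M$.

For invertible $M$ we have $W^TM^{-1}W\preceq I$. This quadratic form agrees with $W^TPM^{-1}PW$ on $\ker((I-P)W)$, which has codimension at most $r$. Hence

$$\operatorname{tr}(W^TM^{-1}W)\le r+ls\sum_{\pi_i\le s}\operatorname{tr}(PM^{-1}PA_i).$$

Multiply by $\det M/Z$ and take expectations. Since $a_i\le\theta=\rho_i$ for $\pi_i\le s$,

$$\rho(s)\le r+ls\sum_{\pi_i\le s}\operatorname{tr}(PGPA_i)\le r+\frac\eta4\rho(s).\qquad∎$$

THEOREM 5.3. *Let $l\ge2$ and $0\le\eta<1$. Every Parseval frame $V$ in $\mathbb R^d$ with squared norms at most $(1-\eta)/l$ satisfies $\alpha_l(V)\ge e^{-ld-1}/l$. If $\eta>0$, then also*

$$\alpha_l(V)\ge(4ld)^{-C\log(2l/\eta)/\eta},$$

*where $C$ is an absolute constant.*

*Proof.* For the first bound take all $\pi_i=1$. By Lemma 5.1, some outcome has $\det M\ge e^{-D}$. Since $\operatorname{tr}M=D$, the product of any $D-1$ eigenvalues is at most $(D/(D-1))^{D-1}<e$. Now apply (5.1).

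For the second bound use the minimizing $\pi$. Put $K=128l/\eta^3$, and define $\beta\in(0,1/2)$ by $K^\beta=1+\eta/8$. Choose $s$ to maximize $\rho(s)/s^\beta$. Then $\rho(s)>0$ and

$$\rho(\sigma)\le\rho(s)(\sigma/s)^\beta\qquad\text{for all }\sigma>0. \tag{5.3}$$

We claim that $Ks\ge1$. Suppose not, and let $P$ and $r$ be as in the proof of Lemma 5.2. Then $r=\sum_i\operatorname{tr}(A_i(I-P))$.

If $\pi_i\le Ks$, the $i$th term is at most $1-\eta\le\theta^2=\theta\rho_i$. For the other terms we use $I-P\preceq(4ls/\eta)G$ and the first part of Lemma 5.2. By (5.3),

$$\sum_{\pi_i>Ks}\frac{\rho_i}{\pi_i}\le\int_{Ks}^\infty\frac{\rho(\sigma)}{\sigma^2}\,d\sigma\le\frac{2K^\beta\rho(s)}{Ks}.$$

Consequently

$$r\le K^\beta\rho(s)\Big(\theta+\frac{16l}{\eta^2K}\Big)=\Big(1+\frac\eta8\Big)\Big(1-\frac{3\eta}8\Big)\rho(s)<\Big(1-\frac\eta4\Big)\rho(s).$$

This contradicts the second part of Lemma 5.2 and proves the claim.

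It follows from (5.3) that $\rho(\sigma)\le2D\sigma^\beta$. If $\pi_i<1$, then $\rho(\pi_i)\ge\theta\ge1/2$. Hence every $\pi_i$ is at least $(4D)^{-1/\beta}$, and

$$\operatorname{tr}G=\sum_i\operatorname{tr}(A_iG)\le\frac{2D}\eta(4D)^{1/\beta}.$$

The average of $\operatorname{tr}M^{-1}$ over invertible outcomes, weighted by $\det M/Z$, is at most $\operatorname{tr}G$. Some outcome therefore has $\lambda_{\min}(M)\ge1/\operatorname{tr}G$. The result follows from (5.1) and $1/\beta\le9\log(K)/\eta$. ∎

## 6. The geometry of the sample set.

To transfer the example, we represent a frame by the polynomials $x_n\,a^Tx'$, where $x=(x',x_n)$. The remaining monomials are controlled by points at which these polynomials vanish.

LEMMA 6.1. *Let $V$ be a Parseval frame of $m$ vectors in $\mathbb R^{n-1}$ with squared norms at most $\delta\le1$, and let $0<\zeta\le1$. There is a set $Y\subset B$ of at most $C(n^2+m)/\zeta$ points, with $C$ absolute, such that:*

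1. *$\max_{x\in B}\|\ell(x)\|^2\le\delta+\zeta$;*
2. *if $Y$ contains $l$ disjoint $\Lambda'$-poised subsets, then $(\Lambda')^2q_1\alpha_l(V)\ge\delta$.*

*Proof.* We first allow repeated points. Write each quadratic as $Q=Q_0+Q_1$, where

$$Q_0(x)=Q(x',0)+Q(0,x_n)-Q(0),\qquad Q_1(x)=x_n\,a^Tx'.$$

Include the *frame points* $y^i=(v_i/\sqrt\delta,1)/\sqrt2\in B$. They satisfy

$$\max_BQ_1^2=\|a\|^2/4=\delta\sum_iQ_1(y^i)^2 .$$

For each frame point $y$, also include $T$ copies of each of $(y',0)$, $(0,y_n)$, and $0$. Let $E_1$ be the sum of $Q^2$ over all points included so far. Applying Cauchy–Schwarz to $Q_1(y)=Q(y)-Q(y',0)-Q(0,y_n)+Q(0)$ gives

$$\max_BQ_1^2\le\delta(1+3/T)E_1 .$$

Next consider the list consisting of $n^2$ copies of $0$, $n$ copies of each $\pm e^i$, and one copy of $(e^i+e^j)/\sqrt2$ for $i<j<n$. It has at most $4n^2$ entries, and $Q_1$ vanishes on it. Let $E$ be the sum of $Q^2$ over this list, and write $Q_0=c_0+b^Tx+x^TSx$ with $S$ symmetric.

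The values at $0$ and $\pm e^i$ give $n^2c_0^2+n\sum_i(b_i^2+S_{ii}^2)\le CE$. For $i<j<n$,

$$S_{ij}=Q\Big(\frac{e^i+e^j}{\sqrt2}\Big)-c_0-\frac{b_i+b_j}{\sqrt2}-\frac{S_{ii}+S_{jj}}2,$$

while $S_{in}=0$ for $i<n$. Thus $\|S\|_F^2\le CE$, and so $\max_BQ_0^2\le CE$.

Include $T$ copies of this list. Another application of Cauchy–Schwarz yields

$$\max_BQ^2\le\Big(\delta+\frac{C}{T}\Big)\sum_{y\in Y}Q(y)^2 .$$

By (2.2), a choice $T=\mathcal O(1/\zeta)$ gives the first assertion with strict inequality.

We can now separate repeated points by small movements within $B$. We move a frame point only by decreasing its last coordinate, and keep every other point in $\{x_n=0\}\cup\{x'=0\}$. Afterwards $|Q_1(y^i)|\le|a^Tv_i|/(2\sqrt\delta)$, and $Q_1$ vanishes at all other points.

Given $l$ disjoint $\Lambda'$-poised subsets, color each frame point by the subset containing it, and color unused frame points arbitrarily. For some color there is a unit vector $a$ with $\sum(a^Tv_i)^2\le\alpha_l(V)$, the sum being over that color. Lagrange interpolation of $Q_1$ on the corresponding subset $Y_j$ gives

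$$\frac12=\max_B|Q_1|\le\Lambda'\sum_{y\in Y_j}|Q_1(y)|\le\frac{\Lambda'\sqrt{q_1\alpha_l(V)}}{2\sqrt\delta}.\qquad∎$$

We can now state the main result.

THEOREM 6.2. *For every $l\ge2$ there are $c,C,\eta_0>0$ such that the following holds for all sufficiently large $n$. If $n^{-1/3}\le\eta\le\eta_0$, there is a strongly $\Lambda$-poised set $Y\subset B$ of $p_1$ points with*

$$\frac{p_1}{(q_1\Lambda)^2}=\frac l{1-\eta},\qquad p_1\le\frac{Cq_1}\eta,\qquad\Lambda\le\frac C{\sqrt{\eta q_1}}\le1,$$

*that does not contain $l$ disjoint $n^{c/\eta}$-poised subsets.*

*Proof.* Apply Theorem 4.3 with $d=n-1$ and with $2\eta$ in place of $\eta$. Then apply Lemma 6.1 with $\delta=(1-2\eta)/l$ and $\zeta=\eta/l$. Define $\Lambda$ by $(q_1\Lambda)^2/p_1=(1-\eta)/l$. This gives (2.1) and the bounds on $p_1$ and $\Lambda$.

Any $l$ disjoint $\Lambda'$-poised subsets satisfy $(\Lambda')^2\ge\delta(n-1)^{c/\eta}/q_1$. After decreasing $\eta_0$ and $c$, this implies $\Lambda'>n^{c/\eta}$. ∎

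THEOREM 6.3. *Let $Y\subset B$ be strongly $\Lambda$-poised, and let $2\le l\le(1-\eta)N$ with $0\le\eta<1$. Then $Y$ contains $l$ disjoint $\Lambda'$-poised subsets with $\Lambda'\le\Lambda e^{Clq_1}$. If $\eta>0$, they can be chosen so that also*

$$\Lambda'\le\Lambda\,(4lq_1)^{C\log(2l/\eta)/\eta}.$$

*Here $C$ is an absolute constant.*

*Proof.* Take a partition attaining $\alpha=\alpha_l(V)$ for the frame $V=(v(y))_{y\in Y}$ of §2. Theorem 5.3 bounds $\alpha$ from below.

In each part $S$, choose $q_1$ points whose vectors have the largest absolute determinant. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $S$.

For $x\in B$ we can write $v(x)=\sum_{y\in S}c_yv(y)$ with $\sum_yc_y^2\le\|v(x)\|^2/\alpha$. Then $Q(x)=\sum_yc_yQ(y)$ for every quadratic $Q$. Each of these Lagrange polynomials is therefore bounded at $x$ by

$$\sum_y|c_y|\le\sqrt{p_1/\alpha}\,\|v(x)\|\le q_1\Lambda/\sqrt\alpha.\qquad∎$$

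The condition $l\le N$ cannot be relaxed.

PROPOSITION 6.4. *Let $l\ge2$ and $0<N<l$. For all large $n$ there is a set $Y\subset B$ satisfying $\max_B\|\ell\|^2\le1/N$ that does not contain $l$ disjoint poised subsets.*

*Proof.* Let $d=n-1$. The rotations in the proof of Lemma 3.3 give a Parseval frame of $ld-1$ vectors with common squared norm $\delta=d/(ld-1)$. It has $\alpha_l(V)=0$, and $\delta<1/N$ for large $n$. Apply Lemma 6.1 with small $\zeta$. ∎

## 7. Summary and Conclusions.

Proposition 5.1 of [3] has a converse: a strongly $\Lambda$-poised set contains $\lfloor p_1/(q_1\Lambda)^2\rfloor$ disjoint poised subsets. Their guaranteed quality deteriorates as this count is approached. For fixed $l\ge2$ and a small fixed margin $\eta$, the worst ratio $\Lambda'/\Lambda$ lies between $n^{c/\eta}$ and $n^{C\log(1/\eta)/\eta}$ for large $n$. In particular, no single polynomial bound holds for all $N>l$.

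The obstruction lies in the sample set, so no pivoting rule removes it. On the sets of Theorem 6.2, a procedure that accepts only $n^{c/\eta}$-poised subsets can extract at most $l-1$ disjoint ones, although $l$ disjoint poised subsets exist. This does not affect the convergence theory of [3], in which the dimension is fixed.

Three gaps remain. The exponents differ by the factor $\log(1/\eta)$. At $N=l$, taking $\eta=n^{-1/3}$ in Theorem 6.2 gives the lower bound $\exp(cn^{1/3}\log n)$, while Theorem 6.3 gives the upper bound $\exp(Cn^2)$. Finally, we have not optimized $\eta_*$, and we do not determine the smallest $N$ for which frame bounds independent of the dimension are possible.
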